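# TPD: A Tilted Primal-Dual Method and the Dimension-Free Sample Complexity of Warm-Started Nonconvex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilevel learning problem with a nonconvex lower level is commonly relaxed by requiring its Moreau envelope gap to be at most $\delta$. One then seeks a feasible point whose Lagrangian gradient is at most $\epsilon$. We determine, up to constant factors, how many examples this takes in the worst case over all dimensions, given a starting point that is nearly stationary for the lower level. We assume no constraint qualification or Polyak-Łojasiewicz condition, and we do not require complementary slackness at the prescribed level $\delta$.

With smooth population losses and bounded gradient variance, $\Theta(\delta^{-3}\epsilon^{-4})$ training and $\Theta(\epsilon^{-4})$ validation examples are necessary and sufficient. With mean-square smooth losses, and an error $\epsilon\sqrt\delta$ allowed in the proximal point, the counts are $\Theta(\delta^{-3/2}\epsilon^{-3})$ and $\Theta(\epsilon^{-3})$. If the sampled lower-level Hessian blocks also have bounded variance and are mean-square Lipschitz in Frobenius norm, the training count falls to $\Theta(\delta^{-1}\epsilon^{-3})$. One single-loop method attains all these bounds. The lower bounds hold for every learner, including those that see each sampled loss in full and have unlimited computation.

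## 1. Introduction

Hyperparameter tuning, data cleaning and meta-learning fit a model on training data and judge it on validation data. They share the form

$$\min_{x,y}\ f(x,y)\triangleq\mathbb E F(x,y;\xi)\quad\text{s.t.}\quad y\in\arg\min_{y'}\ g(x,y')\triangleq\mathbb E G(x,y';\xi). \tag{1}$$

A validation example is a copy of the upper-level (UL) loss $F$, and a training example is a copy of the lower-level (LL) loss $G$. Write $w=(x,y)$. For a nonconvex LL, the Moreau envelope reformulation replaces (1) by

$$\min_w f(w)\quad\text{s.t.}\quad c(w)\triangleq g(w)-\min_z\Big\{g(x,z)+\frac{\|z-y\|^2}{2\gamma}\Big\}\le\delta. \tag{2}$$

The constraint makes $y$ an $O(\sqrt\delta)$-stationary point of $g(x,\cdot)$.

Lu (2025) proposed the stochastic primal-dual method TSP for (2). That paper states that $O(\epsilon^{-4})$ examples suffice to reach a Karush-Kuhn-Tucker (KKT) point when $\delta=\epsilon$, and concludes that two levels cost no more than one. It also argues that KKT points matter for generalization. Since examples are reused many times in practice, counting gradient queries cannot settle how much data is needed. We therefore ask:

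*How many training and validation examples does any learner need to find a KKT point of the population problem (2), and when are $\epsilon^{-4}$ enough?*

### 1.1. Related Work

**Bilevel Optimization with a Nonconvex LL.** The Moreau envelope reformulation is due to Gao et al. (2023), and Liu et al. (2024) extended it to nonconvex LL losses. Alcantara et al. (2026) obtain $\tilde O(\epsilon^{-3})$ deterministic complexity for fixed $\delta$ under a constraint qualification. For simple bilevel problems, Cao et al. (2025) ask for LL stationarity and a small Lagrangian gradient, as we do. Cortild et al. (2026) study stochastic methods in that setting. KKT conditions with an auxiliary LL point appear, with different tolerances, in Lu & Mei (2024).

**Lower Bounds.** For single-level problems, Arjevani et al. (2023), building on Carmon et al. (2020), prove oracle bounds of order $\epsilon^{-4}$, and $\epsilon^{-3}$ under mean-square smoothness. For a strongly convex LL, Gu et al. (2026) prove an $\epsilon^{-6}$ first-order oracle bound; see also Pan & Yang (2026). These results restrict how an example may be queried. Foster et al. (2019) study convex problems in the model where each sampled loss is revealed in full, and Arora et al. (2023) note the lack of nonconvex lower bounds in that model. Our lower bounds are in that model.

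**Techniques.** Our method uses the recursive momentum of Cutkosky & Orabona (2019) and normalized steps (Fang et al., 2018; Cutkosky & Mehta, 2020). The hard instance borrows the gated chain of Carmon et al. (2020), the idea of placing noise at its frontier (Arjevani et al., 2023), and Fourier features (Rahimi & Recht, 2007). As in Feldman (2016), each example is consistent with many false solutions.

*Table 1.* Sample complexity from a warm start, in the worst case over dimensions. The classes are defined in Section 3.1. Every entry is tight up to a constant.

| Class | Proximal point | Training | Validation | Training at $\delta=\epsilon$ |
|---|---|---|---|---|
| $\mathcal P_1$: bounded variance | exact, or within $\epsilon\sqrt\delta$ | $\delta^{-3}\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-7}$ |
| $\mathcal P_2$: mean-square smooth | within $\epsilon\sqrt\delta$ | $\delta^{-3/2}\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-9/2}$ |
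| $\mathcal P_3$: regular Hessian blocks | within $\epsilon\sqrt\delta$ | $\delta^{-1}\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-4}$ |

### 1.2. Main Contributions of This Work

We prove Table 1. The validation column is a single-level phenomenon, and the cost of the second level appears in the training column.

▶ The training lower bounds hold for every learner, even with a scalar LL variable and a known UL loss. Under the assumptions of Lu (2025), $\Omega(\epsilon^{-7})$ training examples are necessary in high dimension.

▶ A tilted primal-dual method (TPD) attains every entry. In $\mathcal P_2$ and $\mathcal P_3$ it treats the error in the LL gradient as a slowly moving linear perturbation of the LL loss, which allows much smaller batches.

▶ The rate $\epsilon^{-4}$ at $\delta=\epsilon$ is attainable and optimal in $\mathcal P_3$, with an approximate proximal point. It is unattainable in $\mathcal P_1$ and $\mathcal P_2$.

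All proofs are in the appendices.

## 2. Tilted Primal-Dual Method for the Moreau Envelope Reformulation

Let $z^\star(w)$ be the minimizer in (2). Substituting $u=y-z$ gives

$$c(w)=\max_u\Lambda(w,u),\qquad \Lambda(w,u)\triangleq g(x,y)-g(x,y-u)-\frac{\|u\|^2}{2\gamma},$$

and $\nabla c(w)=\nabla g(x,y)-\nabla g(x,z^\star(w))$. TPD seeks a stationary point of $f+\lambda\Lambda$, with $u$ as the dual variable. Let $\Delta$ bound the initial UL gap, let $\kappa$ be a small constant, and put

$$\bar\epsilon=\kappa\epsilon,\qquad s=\bar\epsilon\delta,\qquad \lambda=100\Delta/\delta,\qquad R=\sqrt{8\gamma\delta}.$$

***Estimators.*** To *track* a random map $h(\cdot;\xi)$ along points $\zeta_k$, with weight $\alpha$ and batch size $b$, means to set

$$m_{k+1}=\bar h(\zeta_{k+1})+(1-\alpha)\big(m_k-\bar h(\zeta_k)\big). \tag{3}$$

Here $\bar h$ averages $b$ fresh examples, and $m_0$ averages $b/\alpha$ examples at $\zeta_0$. Batch sizes are rounded up. We keep three estimators.

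- $r_k$ tracks $\nabla_yG(x,y-u;\xi)$, except that $r_0=0$.
- $p_k$ estimates $\nabla_w\Lambda(w_k,u_k)$. In $\mathcal P_1$ and $\mathcal P_2$ it tracks $\nabla G(x,y;\xi)-\nabla G(x,y-u;\xi)$. In $\mathcal P_3$ we set $p_k=J_ku_k+Q_k$, where $J_k$ tracks $J(w;\xi)\triangleq\partial_y\nabla G(w;\xi)$ and $Q_k$ tracks
$$Q(w,u;\xi)\triangleq\nabla G(x,y;\xi)-\nabla G(x,y-u;\xi)-J(w;\xi)u.$$
- $a_k$ tracks $\nabla F(w;\xi)$ along every $\lceil1/\delta\rceil$-th iterate and is held fixed in between.

*Table 2.* Parameters of TPD.

| Class | Training batch $b$ | Weight for $r$ | Weight for $p$, or for $J,Q$ | Batch for $a$ | Weight for $a$ |
|---|---|---|---|---|---|
| $\mathcal P_1$ | $s^{-2}$ | $1$ | $1$ | $\bar\epsilon^{-2}$ | $1$ |
| $\mathcal P_2$ | $\sqrt\delta/s$ | $s$ | $s/\sqrt\delta$ | $\bar\epsilon^{-1}$ | $\bar\epsilon$ |
| $\mathcal P_3$ | $\delta/s$ | $s$ | $s$ | $\bar\epsilon^{-1}$ | $\bar\epsilon$ |

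***Dual Update.*** With $\Pi$ the projection onto the ball of radius $R$,

$$u_{k+1}=\Pi(\gamma r_k). \tag{4}$$

***Primal Update.*** With the convention $0/0=0$,

$$w_{k+1}=w_k-s\,v_k/\|v_k\|,\qquad v_k=a_k+\lambda p_k. \tag{5}$$

---

**Algorithm 1** Tilted primal-dual method (TPD)

**Initialization:** $w_0$, $u_0=0$, the estimators, and $K=\lfloor\delta/(100C_0s^2)\rfloor$ with $C_0$ from Lemma 1.

1. For $k=0,\dots,K-1$, apply (4) and (5), then update the estimators by (3).
2. Return $(w_k,\ z=y_k-u_k,\ \lambda)$ for a uniformly random $k<K$.

---

TPD is first-order in $\mathcal P_1$ and $\mathcal P_2$. In $\mathcal P_3$ it also stores one Hessian block.

## 3. Theoretical Results

### 3.1. Assumptions

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. A random map $h$ is *mean-square $L$-Lipschitz* if $\|h(w;\xi)-h(w';\xi)\|_2\le L\|w-w'\|$.

A1. (Smoothness) $\nabla f$ and $\nabla g$ are $L$-Lipschitz, and $0<\gamma\le1/(2L)$.

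A2. (Variance) The sampled losses are $C^1$. Their gradients are unbiased and have variance at most $\sigma^2$ at every point.

A3. (Warm start) The learner is given $w_0$ with $f(w_0)-\inf f\le\Delta$ and $\|\nabla_yg(w_0)\|\le\sqrt{\delta/\gamma}/300$.

A4. (Mean-square smoothness) $\nabla F$ and $\nabla G$ are mean-square $L$-Lipschitz.

A5. (Hessian blocks) $J(\cdot;\xi)$ exists and is continuous. In Frobenius norm, it has variance at most $\sigma^2$ and is mean-square $L$-Lipschitz.

The classes $\mathcal P_1$, $\mathcal P_2$ and $\mathcal P_3$ consist of the instances, in any finite dimension, that satisfy A1–A3, A1–A4 and A1–A5 respectively. Constants may depend on the positive numbers $L,\sigma,\Delta,\gamma$ and on nothing else.

*Remark 1.* If $g(x_0,\cdot)$ is bounded below, SGD finds a $y_0$ with the gradient bound in A3, with constant probability, from $O(\delta^{-2})$ examples (Ghadimi & Lan, 2013). That cost depends on the initial LL gap and is not counted here.

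### 3.2. Sample Complexity of KKT Points

*Definition.* A point $w$ is an *$(\epsilon,\delta)$-KKT point* if there are $z$ and $\lambda\ge0$ such that

$$c(w)\le\delta,\qquad \|z-z^\star(w)\|\le\epsilon\sqrt\delta,\qquad \big\|\nabla f(w)+\lambda\big(\nabla g(x,y)-\nabla g(x,z)\big)\big\|\le\epsilon. \tag{6}$$

It is *exact* if one can take $z=z^\star(w)$, so that $\|\nabla f+\lambda\nabla c\|\le\epsilon$.

*Remark 2.* Condition (6) bounds a backward error. Put $t=(y-z)/\gamma-\nabla_yg(x,z)$. Then $\|t\|\le3\epsilon\sqrt\delta/(2\gamma)$, and $z$ is the true proximal point for the tilted loss $g+\langle t,y\rangle$. The last inequality in (6) is Lagrangian stationarity for that loss. Complementary slackness holds at the attained level $c(w)$ and is not required at the level $\delta$.

**Theorem 1** (Upper bounds). *Let $\epsilon,\delta\in(0,1]$, and let $\kappa$ be a sufficiently small constant. On every instance of $\mathcal P_i$, $i=1,2,3$, the output of TPD satisfies (6) with probability at least $2/3$. In $\mathcal P_1$ it is also exact on that event. The numbers of training and validation examples used are at most a constant times the entries of Table 1.*

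**Theorem 2** (Lower bounds). *There is a constant $c_0>0$ such that the following holds for $\epsilon,\delta\le c_0$ and $i=1,2,3$. Consider any randomized learner that observes its sampled losses as entire functions. Suppose that its number of training examples, or its number of validation examples, is at most $c_0$ times the entry of Table 1 for $\mathcal P_i$. Then on some instance of $\mathcal P_i$ its output is not an $(\epsilon,\delta)$-KKT point, with probability at least $0.9$.*

*In these instances $y$ is scalar, $f$ and every $g(x,\cdot)$ are coercive, and the noise in the loss values is bounded.*

*Remark 3.* The hard instances satisfy the smoothness, coercivity and noise assumptions of Lu (2025). An $(\epsilon,\epsilon)$-KKT point in the sense of that paper is an exact $(\epsilon,2\epsilon)$-KKT point here. Hence the $O(\epsilon^{-4})$ bound in its Theorem 1 and Remark 3 cannot hold with a constant determined by $L,\sigma,\Delta,\gamma$. That analysis uses a multiplier bound independent of $\delta$. On our training instances, every KKT multiplier is $\Omega(1/\delta)$.

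*Remark 4.* The hard instances have finite but extremely large dimension. Theorem 2 does not exclude better bounds that depend on the dimension.

### 3.3. Proof Sketch

***Descent Lemma.*** An error in $r_k$ moves the proximal point, and $\lambda$ magnifies its effect on the gradient. Treating it as gradient noise would require accuracy $\epsilon\delta$. We instead put it in the potential. Define the tilted gap

$$\tilde c(w,t)\triangleq\max_{\|u\|\le R}\big\{\Lambda(w,u)+\langle t,u\rangle\big\},$$

with maximizer $u(w,t)$. Let $t_k=0$ in $\mathcal P_1$, and $t_k=r_k-\nabla_yg(x_k,y_k-u_k)$ in $\mathcal P_2$ and $\mathcal P_3$. Put

$$V_k=f(w_k)-\inf f+\lambda\tilde c(w_k,t_k),\qquad D_k=\nabla f(w_k)+\lambda\nabla_w\tilde c(w_k,t_k).$$

In $\mathcal P_2$ and $\mathcal P_3$, (4) is a noiseless step for the tilted problem, so only the motion of $t_k$ is charged to the potential.

**Lemma 1.** *In the setting of Theorem 1 there is a constant $C_0$, independent of $\kappa$, such that for all $k$,*

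$$\mathbb EV_k+s\sum_{j<k}\mathbb E\|D_j\|\le3\Delta+C_0\lambda ks^2 .$$

***A Function That Resists Data Reuse.*** Each example reveals a projection of a hidden vector $\theta$. The projections typically commute, so $n$ examples leave an uncertainty of order $2^{-n/m}$. A chain of $T$ blocks doubles the required precision at every link.

**Lemma 2.** *There is an absolute constant $C$ with the following property. For integers $m\ge2$ and $T\ge C$, and for $0<\bar\epsilon\le1/C$, there are a Euclidean space, a function $P(v)=\frac12(\|v\|-R_0)_+^2$, and a family of laws of a random $C^1$ function $H_\xi$, with mean $H$, such that:*

*(a) $|H_\xi|\le1$, and $\nabla H$ is $C\bar\epsilon^2T$-Lipschitz. The gradient $\nabla H_\xi$ is unbiased, has variance at most $C\bar\epsilon^2m$, and is mean-square $C\bar\epsilon^2T\sqrt m$-Lipschitz.*

*(b) For every learner that sees at most $m(T-2)$ independent copies of $H_\xi$, there is a law in the family under which its output $v$ satisfies, with probability at least $0.9$,*

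$$\|\nabla P(v)+\mu\nabla H(v)\|>\bar\epsilon\quad\text{for all }\mu\ge1.$$

***Forcing a Large Multiplier.*** We build an LL whose nearly stationary set has a thin spike, and a UL whose only KKT points lie near its tip. There the multiplier is $\Omega(1/\delta)$. So $H$ can enter $g$ with a very small coefficient and still decide stationarity. This permits large $m$ and $T$.

## 4. Concluding Remarks

From a warm start and in high dimension, a nonconvex lower level leaves the validation cost at its single-level order. It multiplies the training cost by $\delta^{-3}$, $\delta^{-3/2}$ or $\delta^{-1}$, according to the regularity of the sampled losses. Further passes over the data cannot reduce these factors in the worst case.

Two questions are not settled here. In $\mathcal P_2$ and $\mathcal P_3$ our lower bounds cover exact KKT points, but our matching upper bounds use an approximate proximal point. We also give no upper bound for complementary slackness at a prescribed level.

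# A. Preliminaries

The constant $C$ may change from line to line. It never depends on $\kappa$.

## A.1. The Tilted Gap

By A1, $\Lambda(w,\cdot)$ is $1/(2\gamma)$-strongly concave, and it vanishes at $0$. Hence

$$c(w)\ge\frac{\|y-z^\star(w)\|^2}{4\gamma},\qquad \tilde c(w,t)\ge\frac{\|u(w,t)\|^2}{4\gamma}. \tag{7}$$

Since $\nabla_yg(x,z^\star)=(y-z^\star)/\gamma$, it follows that

$$c(w)\le\delta\ \Longrightarrow\ \|y-z^\star\|\le2\sqrt{\gamma\delta}\ \text{ and }\ \|\nabla_yg(w)\|\le3\sqrt{\delta/\gamma}. \tag{8}$$

The point $u(w,t)$ is the fixed point of $u\mapsto\Pi(\gamma\nabla_yg(x,y-u)+\gamma t)$. This map is a $\frac12$-contraction, so

$$\|u(w,t)-u(w',t')\|\le\|w-w'\|+2\gamma\|t-t'\|. \tag{9}$$

By Danskin's theorem, $\nabla\tilde c(w,t)=(\nabla_w\Lambda(w,u(w,t)),\,u(w,t))$. This gradient is $C$-Lipschitz, and $|\tilde c(w,t)-\tilde c(w,0)|\le R\|t\|$.

If $\tilde c(w,0)\le\delta$, then (7) gives $\|u(w,0)\|<R$, so the ball constraint is inactive. Thus

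$$\tilde c(w,0)\le\delta\ \Longrightarrow\ c(w)=\tilde c(w,0)\ \text{ and }\ u(w,0)=y-z^\star(w). \tag{10}$$

## A.2. Tracking Error

Consider (3), and write $h(\zeta)=\mathbb Eh(\zeta;\xi)$. Suppose one example has variance at most $\Sigma_h^2$, and $\|h(\zeta_{j+1};\xi)-h(\zeta_j;\xi)\|_2\le I_h$ for $j<k$. The error $e_j=m_j-h(\zeta_j)$ obeys $e_{j+1}=(1-\alpha)e_j+N_{j+1}$, where

$$N_{j+1}=\alpha(\bar h-h)(\zeta_{j+1})+(1-\alpha)\big[(\bar h-h)(\zeta_{j+1})-(\bar h-h)(\zeta_j)\big].$$

These are martingale differences. By their orthogonality,

$$\|N_{j+1}\|_2\le\frac{\alpha\Sigma_h+(1-\alpha)I_h}{\sqrt b},\qquad \|e_k\|_2\le(1-\alpha)^k\|e_0\|_2+\frac{\alpha\Sigma_h+(1-\alpha)I_h}{\sqrt{\alpha b}}. \tag{11}$$

If $m_0$ averages $b/\alpha$ examples, then $\|e_0\|_2$ is at most the last term. If $\alpha=1$, no bound $I_h$ is needed.

# B. Convergence Analysis

## B.1. The Dual Variable

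Let $d_k=\|u_k-u(w_k,t_k)\|$.

In $\mathcal P_1$, the error $e_k$ of $r_k$ has $\|e_0\|\le C\sqrt\delta$, and $\|e_k\|_2\le\sigma s$ for $k\ge1$. The contraction and (9) give $d_{k+1}\le d_k/2+\gamma\|e_k\|+s$. Since $d_0\le R$,

$$\|d_k\|_2\le Cs+C2^{-k}\sqrt\delta. \tag{12}$$

In $\mathcal P_2$ and $\mathcal P_3$ we have $t_0=-\nabla_yg(w_0)$. Thus $u(w_0,t_0)=0$, $d_0=0$ and $\tilde c(w_0,t_0)=0$. Update (4) applies the contraction for $(w_k,t_k)$ exactly, so

$$\|u_{k+1}-u_k\|\le\tfrac32d_k,\qquad d_{k+1}\le d_k/2+s+2\gamma\|t_{k+1}-t_k\|.$$

Let $\bar d_k=\max\{s,\|d_0\|_2,\dots,\|d_k\|_2\}$. Apply (11) to $r$, with $\alpha=s$ and $I_h\le C\bar d_k$. This gives $\|N_{k+1}\|_2\le C\bar d_k/\sqrt b$ and

$$\|t_k\|_2\le(1-s)^k\|t_0\|+C\bar d_k/\sqrt{sb}.$$

Since $t_{k+1}-t_k=-st_k+N_{k+1}$, we get $\|t_{k+1}-t_k\|_2\le Cs+C\bar d_k/\sqrt b$. Now $b\ge1/\kappa$, so for small $\kappa$ we have $\|d_{k+1}\|_2\le\frac34\bar d_k+Cs$. Induction and $sb\ge\delta$ yield

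$$\|d_k\|_2+\|u_{k+1}-u_k\|_2+\|t_{k+1}-t_k\|_2\le Cs,\qquad \|t_k\|_2\le(1-s)^k\|t_0\|+Cs/\sqrt\delta. \tag{13}$$

In particular, (12) holds in all three classes.

## B.2. The Primal Direction

We apply (11) to show

$$\|p_k-\nabla_w\Lambda(w_k,u_k)\|_2\le Cs,\qquad \|a_k-\nabla f(w_k)\|_2\le C\bar\epsilon. \tag{14}$$

In $\mathcal P_1$, $p$ has $\Sigma_h\le2\sigma$, $\alpha=1$ and $b\ge s^{-2}$.

In $\mathcal P_2$, A4 and $\|u_k\|\le R$ give $\Sigma_h\le LR$, and (13) gives $I_h\le Cs$. Here $\alpha\Sigma_h\le Cs$ and $\alpha b\ge1$.

In $\mathcal P_3$ we have $\alpha=s$ and $\alpha b\ge\delta$. For $J$, $\Sigma_h\le\sigma$ and $I_h\le Ls$. So its Frobenius error is at most $Cs/\sqrt\delta$ in $\|\cdot\|_2$, and it is multiplied by $\|u_k\|\le R$. For $Q$, write

$$Q(w,u;\xi)=\int_0^1\big[J(x,y-\tau u;\xi)-J(x,y;\xi)\big]u\,d\tau.$$

By A5, on $\|u\|\le R$ this map has $\Sigma_h\le LR^2$ and is mean-square $CR$-Lipschitz. Thus $I_h\le CRs$, and the error of $Q_k$ is at most $CRs/\sqrt\delta\le Cs$.

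Between updates of $a_k$, the iterate moves at most $2\bar\epsilon$. In $\mathcal P_1$ the batch has size $\bar\epsilon^{-2}$. In the other classes, $\alpha\Sigma_h+I_h\le C\bar\epsilon$ and $\alpha b\ge1$. Holding $a_k$ fixed adds at most $2L\bar\epsilon$. This proves (14).

Since $\bar\epsilon\le C\lambda s$, combining (12) and (14) gives

$$\mathbb E\|v_k-D_k\|\le C\lambda\big(s+2^{-k}\sqrt\delta\big). \tag{15}$$

## B.3. Proof of Lemma 1

The normalized step satisfies $\langle D_k,w_{k+1}-w_k\rangle\le-s\|D_k\|+2s\|v_k-D_k\|$. By joint smoothness in $(w,t)$,

$$V_{k+1}\le V_k-s\|D_k\|+2s\|v_k-D_k\|+\lambda\langle u(w_k,t_k),t_{k+1}-t_k\rangle+C\lambda\big(s^2+\|t_{k+1}-t_k\|^2\big).$$

The terms in $t$ vanish in $\mathcal P_1$. In the other classes, $N_{k+1}$ has conditional mean zero. By (13), the inner product then has expectation at most

$$sR\,\mathbb E\|t_k\|\le sR(1-s)^k\|t_0\|+Cs^2.$$

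Summing and using (13) and (15),

$$\mathbb EV_k+s\sum_{j<k}\mathbb E\|D_j\|\le V_0+\lambda R\|t_0\|+C\lambda s\sqrt\delta+C_0\lambda ks^2.$$

Concavity gives $\tilde c(w_0,0)\le R\|\nabla_yg(w_0)\|$. So in every class, A3 yields

$$V_0+\lambda R\|t_0\|\le\Delta+\lambda R\|\nabla_yg(w_0)\|\le2\Delta.$$

Finally, $C\lambda s\sqrt\delta\le\Delta$ for small $\kappa$. $\square$

## B.4. Proof of Theorem 1

For $k\le K$ the right side of Lemma 1 is at most $4\Delta$. Also $V_k\ge\lambda\tilde c(w_k,t_k)\ge0$, and $K$ has order $\delta/s^2$. For the random output index $k$, Lemma 1, (12) and (13) therefore give

$$\mathbb E\|D_k\|\le C\bar\epsilon,\qquad \mathbb E\tilde c(w_k,t_k)\le\delta/25,\qquad \mathbb Ed_k\le Cs,\qquad \mathbb E\|t_k\|\le C\bar\epsilon\sqrt\delta.$$

For small $\kappa$ it follows that

$$\mathbb E\tilde c(w_k,0)\le\frac\delta9,\qquad \mathbb E\|u_k-u(w_k,0)\|\le\frac{\epsilon\sqrt\delta}9,\qquad \mathbb E\big[\|D_k\|+\lambda Ld_k\big]\le\frac\epsilon9.$$

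By Markov's inequality, with probability at least $2/3$ these three quantities are at most $\delta$, $\epsilon\sqrt\delta$ and $\epsilon$. With (10), this gives (6). In $\mathcal P_1$, on the same event, $D_k=\nabla f(w_k)+\lambda\nabla c(w_k)$, so the point is exact.

TPD uses $O(Kb)$ training examples, including initialization, where $K=O(\delta^{-1}\epsilon^{-2})$. It updates $a_k$ a total of $O(K\delta+1)=O(\epsilon^{-2})$ times. The batch sizes in Table 2 now give Table 1. $\square$

# C. Proof of Lemma 2

Notation in this appendix is local, and $C,C_k$ are absolute constants. Derivatives are measured in operator norm.

## C.1. Sketches That Leave Uncertainty

**Lemma 3.** *For integers $m\ge2$ and $n\ge1$, and for $\eta>0$, there is a random matrix $A$ on some $\mathbb R^D$ such that $A/m$ is an orthogonal projection and the following hold, with $B=A-I$.*

*(i) $\mathbb EB=0$. For fixed $a,b$, $\|Ba\|_2\le\sqrt m\|a\|$ and $\|\langle a,Bb\rangle\|_2\le\eta\|a\|\|b\|$.*

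*(ii) Let $\theta$ be uniform on the unit sphere, and let $A_1,\dots,A_n$ be independent copies of $A$. Every estimator $\hat\theta$ based on $(A_j,A_j\theta)_{j\le n}$ has $\mathbb P(\|\hat\theta-\theta\|\le2^{-2-n/m})\le0.1$.*

*Proof.* Take an integer $l\ge\max\{100,2/\eta^2\}$, and let $\mathbb R^D=(\mathbb R^{ml})^{\otimes50n^2}$. Choose one tensor factor uniformly. Let $A/m$ act on it by a uniformly random rank-$l$ projection $\Pi$, and on the other factors by the identity. Then $\mathbb EA=I$ and $A^2=mA$, so $\mathbb EB^2=(m-1)I$.

Fix the factor and a unit vector $a$. The singular value decomposition of $a$ across this factor writes $\langle a,Aa\rangle$ as a convex combination of variables $m\|\Pi a'\|^2$, with $a'$ fixed unit vectors. Each $\|\Pi a'\|^2$ has the law $\mathrm{Beta}(l/2,(m-1)l/2)$. So each variable has mean $1$ and variance at most $2/l$. Hence $\|\langle a,Ba\rangle\|_2\le\eta$, and polarization completes (i).

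With probability at least $0.99$, the $n$ chosen factors are distinct. The common kernel $E$ of the $A_j$ then has dimension

$$(1-1/m)^nD\ge\max\{l,\ 4^{-n/m}D\}.$$

Let $\theta_E$ be the projection of $\theta$ on $E$. The variable $\|\theta_E\|^2$ has mean $\dim E/D$ and relative variance at most $2/l$. By Chebyshev's inequality, $\|\theta_E\|\ge2^{-1-n/m}$ except with probability $4/l$.

The matrices $A_j$ and the vector $\theta-\theta_E$ determine the data. Given these, $\theta_E$ is uniform on a sphere in $E$. The points of this sphere inside a ball of half its radius have squared cosine at least $3/4$ with a fixed direction. By Markov's inequality they have measure at most $4/(3l)$. The three probabilities sum to less than $0.1$. $\square$

## C.2. Folding a Large Ball into the Unit Sphere

**Lemma 4.** *For all $D$ and $R\ge1$ there are a Euclidean space $\mathcal H$ and smooth maps $\Phi:\mathbb R^D\to\mathcal H$ and $\beta:\mathcal H\to\mathbb R^D$ with the following properties.*

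*(i) $\|\Phi\|=1$, each $\Phi'(b)$ is an isometry, and $\|\Phi^{(k)}\|\le C_k$.*

*(ii) $\|\beta^{(k)}\|\le C_kR$ everywhere, for $k\ge0$.*

*(iii) If $\|b\|\le R$, then $\beta(\Phi(b))=b$ and $\beta'(\Phi(b))=\Phi'(b)^\top$. Within distance $1/400$ of $\Phi(b)$ we have $\|\beta^{(k)}\|\le C_k$ for $k\ge1$.*

*Proof.* Take an integer $N\ge(2R+6)^2$. Let $\omega\in\mathbb R^D$ have independent coordinates, each a sum of $N$ independent signs divided by $\sqrt N$. Let $\mathcal H$ be the space of complex functions of $\omega$, with inner product $\operatorname{Re}\mathbb E\,x\overline{x'}$. Put $\Phi(b)=e^{\mathrm i\langle\omega,b\rangle}$.

Part (i) follows from $\mathbb E\omega\omega^\top=I$ and the inequalities of Hölder and Khintchine. One may take $C_2=\sqrt3$. For $\|b\|,\|b'\|\le R+3$,

$$\langle\Phi(b),\Phi(b')\rangle=\prod_j\cos^N\!\big((b_j-b_j')/\sqrt N\big)\le e^{-\|b-b'\|^2/2}.$$

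Hence $\|\Phi(b)-\Phi(b')\|\ge\frac12\min\{1,\|b-b'\|\}$.

Let $\mathcal U$ be the open $0.01$-neighborhood of $\Phi(\{\|b\|\le R+2\})$. Take $x\in\mathcal U$, and $\|b_0\|\le R+2$ with $\|x-\Phi(b_0)\|<0.01$. Every minimizer of $\frac12\|x-\Phi(b)\|^2$ over $\|b\|\le R+3$ lies within $0.04$ of $b_0$. On that ball the Hessian is

$$I+\langle\Phi(b)-x,\Phi''(b)\rangle\succeq I/2.$$

So the minimizer $\beta_0(x)$ is unique, and it solves $\Phi'(b)^\top(\Phi(b)-x)=0$. It is smooth by the implicit function theorem. Repeated differentiation of this equation gives $\|\beta_0^{(k)}\|\le C_k$ for $k\ge1$, and $\beta_0'(\Phi(b))=\Phi'(b)^\top$.

Multiply $\beta_0$ by two smooth cutoffs. One falls from $1$ to $0$ as $\|x-\Phi(\beta_0)\|$ goes from $1/400$ to $1/200$. The other does so as $\|\beta_0\|$ goes from $R+1$ to $R+2$. The product has compact support in $\mathcal U$. Its extension by zero is the required $\beta$. $\square$

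## C.3. The Chain

Use Lemma 3 with $n=m(T-2)$ and an $\eta$ chosen below. Use Lemma 4 with $R=2^T$. Let $r\le1/1200$ be a small absolute constant. For $x=(x_1,\dots,x_T)\in\mathcal H^T$, put

$$\nu_i=2^ir/10,\qquad o_i=\Phi(\nu_i\theta),\qquad b_i=\beta(x_i),\qquad \delta_i=b_i-\nu_i\theta,$$

$$q_i(x)=\|x_i-\Phi(b_i)\|^2+\|\delta_i\|^2.$$

Since $\Phi$ is $1$-Lipschitz, $q_i\ge\frac12\|x_i-o_i\|^2$ everywhere. At $o_i$, the function $q_i$ has value $0$, gradient $0$ and Hessian $2I$. Its derivatives are bounded by absolute constants within distance $1/400$ of $o_i$. So we may fix $r$ such that

$$\|x_i-o_i\|\le3r\ \Longrightarrow\ q_i\le2\|x_i-o_i\|^2\ \text{ and }\ \langle\nabla q_i,x_i-o_i\rangle\ge\|x_i-o_i\|^2. \tag{16}$$

This ball contains $\{q_i\le4r^2\}$.

Fix three bounded smooth maps with bounded derivatives.

- $\psi:\mathbb R\to[0,1]$ equals $1$ up to $(r/10)^2$ and $0$ from $r^2$ on.
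- $W:\mathbb R\to\mathbb R$ is nondecreasing, has slope $C_W$ on $[0,r^2]$, and is constant from $2r^2$ on.
- $\pi:\mathcal H\to\mathcal H$ is a $1$-Lipschitz radial map that equals the identity on the ball of radius $2$.

For $q\in\mathbb R^T$, define

$$\Psi(x,q)=\sum_{i=1}^TW(q_i)-\langle\pi(x_1),\Phi(0)\rangle-\sum_{i=1}^{T-1}\psi(q_i)\langle\pi(x_{i+1}),\Phi(2b_i)\rangle,$$

and let $\Psi_0(x)=\Psi(x,q(x))$. Then $|\Psi|\le CT$. Each summand of $\Psi_0$ involves at most two consecutive blocks and has derivatives bounded by absolute constants. So $\|\nabla\Psi_0\|\le C\sqrt T$ and $\|\nabla^2\Psi_0\|\le C$.

**Lemma 5.** *Let $C_W$ be a sufficiently large absolute constant. If $\|b_T/\nu_T-\theta\|>2^{-T}$, then $\|x+\nabla\Psi_0(x)\|\ge r/2$.*

*Proof.* The hypothesis gives $q_T>(r/10)^2$. Let $i$ be the first index with $q_i>(r/10)^2$. Put $o=\Phi(2b_{i-1})$, with $b_0=0$. Then $\|o-o_i\|\le r/5$. Block $i$ of $x+\nabla\Psi_0$ equals

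$$x_i-\pi'(x_i)^\top o+W'(q_i)\nabla q_i-\nabla_{x_i}\big[\psi(q_i)\langle\pi(x_{i+1}),\Phi(2b_i)\rangle\big],$$

without the last term if $i=T$.

If $\|x_i\|\ge2$, the last two terms vanish and the norm is at least $1$. Otherwise, take the inner product with the unit vector along $x_i-o_i$. The first two terms contribute at least $\|x_i-o_i\|-r/5$.

If $q_i\ge r^2$, the last term vanishes. By (16), the third contributes a nonnegative amount and $\|x_i-o_i\|\ge r/\sqrt2$. The total is at least $r/2$.

If $q_i<r^2$, the third term contributes at least $C_Wr/(10\sqrt2)$, by (16). The other terms are bounded independently of $C_W$, so a large $C_W$ suffices. $\square$

## C.4. The Sampled Functions

An example must imitate $\Psi_0$ using only $(A,A\theta)$. A first estimate of $q_i$ is

$$\tilde q_i=\|x_i-\Phi(b_i)\|^2+\tfrac1m\|Ab_i-\nu_iA\theta\|^2=q_i+\langle\delta_i,B\delta_i\rangle.$$

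Using it directly could give gradient variance of order $mT$. We remove the factor $T$ with a control variate built from the deepest accurate blocks.

Fix smooth $\Gamma,\zeta:\mathbb R\to[0,1]$. Let $\Gamma$ equal $1$ up to $3r^2$ and $0$ from $4r^2$ on. Let $\zeta$ equal $1$ up to $0$ and $0$ from $1$ on. For $0\le i\le T$, define

$$Z_i(q)=\zeta\Big(\sum_{j>i}\Gamma(q_j)\Big),\qquad a(x,q)=\sum_{i=1}^T\big(Z_i(q)-Z_{i-1}(q)\big)\frac{b_i}{\nu_i}.$$

With $\tilde a=a(x,\tilde q)$, the sampled function is

$$\varphi(x)=\Psi(x,\hat q),\qquad \hat q_i=\tilde q_i-\langle b_i-\nu_i\tilde a,\ B(b_i-\nu_i\tilde a)\rangle.$$

It is determined by $(A,A\theta)$, and $|\varphi|\le CT$.

**Lemma 6.** *If $\eta$ is small enough in terms of $m$ and $T$, then for every unit $\theta$, every $x$ and every unit $v$,*

$$\|\nabla\mathbb E\varphi-\nabla\Psi_0\|\le r/4,\qquad \|\nabla^2\mathbb E\varphi\|\le C,\qquad \|\varphi-\mathbb E\varphi\|_2\le C,$$

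$$\|\nabla\varphi-\nabla\mathbb E\varphi\|_2\le C\sqrt m,\qquad \|\nabla^2\varphi\,v\|_2\le C\sqrt m.$$

*Proof.* Let $M$ denote constants that depend only on $m$ and $T$. They do not depend on $D$ or $\eta$.

Let $S(x)$ be the array of numbers $\langle p,Bp'\rangle$, with $p,p'\in\{\theta,b_1,\dots,b_T\}$. Since $\|B\|\le m$, the array and its first two derivatives are bounded by $M$. The vector $\tilde a$ is a combination of the $b_i$, with coefficients that are smooth in $\tilde q$. Hence $\varphi(x)=\Omega(x,S(x))$ for a deterministic smooth $\Omega$.

On a ball containing the range of $S$, the derivatives of $\Omega$ up to order four are bounded by $M$. For bounded blocks this follows from Lemma 4. If $\|x_i\|$ exceeds a suitable $M$, all the cutoffs applied to $\tilde q_i$ and $\hat q_i$ are locally constant. In particular, we may differentiate under the expectation.

Expand $\Omega$ in $S$ at $0$. Put $e=a(x,q(x))-\theta$ and $\alpha_i=\partial_{q_i}\Psi(x,q(x))$. To first order in $S$,

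$$\hat q_i-q_i=\langle\delta_i,B\delta_i\rangle-\langle\delta_i-\nu_ie,B(\delta_i-\nu_ie)\rangle=\langle e,B\nu_i(2\delta_i-\nu_ie)\rangle.$$

Therefore

$$\varphi=\Psi_0+\langle e,Bh\rangle+\mathrm{Rem},\qquad h=\sum_i\nu_i\alpha_i(2\delta_i-\nu_ie). \tag{17}$$

*The remainder.* Taylor's formula writes $\mathrm{Rem}=\sum_{j,k}S_jS_k\Omega_{jk}(x,S(x))$, where $j,k$ index the entries of $S$. The $\Omega_{jk}$ have derivatives up to order two bounded by $M$. Every term of $\mathrm{Rem}$, $\nabla\mathrm{Rem}$ and $\nabla^2\mathrm{Rem}\,v$ is thus bounded by $M|S_j|$ or $M|S_j'(x)v|$ for some $j$.

Both $S_j$ and $S_j'(x)v$ are sums of at most two forms $\langle p,Bp'\rangle$, with deterministic vectors of norm at most $M$. By Lemma 3(i), the three remainders are at most $M\eta$ in $\|\cdot\|_2$. Choose $\eta\le1$ with $M\eta\le r/4$.

*The linear term.* It has mean zero. Write $[\,\cdot\,]$ for the largest norm of a derivative of order $0$, $1$ or $2$ at a given $x$. If all $q_i>2r^2$, then $h$ vanishes near $x$. Otherwise, let $i^*$ be the largest index with $q_{i^*}\le2r^2$.

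Near $x$ we have $\alpha_i=0$ for $i>i^*$, and $Z_i=0$ for $i<i^*$. Since $Z_T=1$,

$$e=\sum_{i\ge i^*}(Z_i-Z_{i-1})\,\delta_i/\nu_i.$$

The function $Y_i=\sum_{j>i}\Gamma(q_j(x))$ is nonnegative, and its Hessian is block diagonal and bounded by $C$. So $\|\nabla Y_i\|^2\le CY_i$. As $\zeta$ vanishes from $1$ on, this gives $[Z_i]\le C$.

The difference $Z_i-Z_{i-1}$ vanishes on the open set $\{q_i>4r^2\}$, and $[\delta_i]\le C$ off this set. Summing a geometric series gives $[e]\le C/\nu_{i^*}$. Likewise $[\alpha_i]\le C$ and $[\alpha_i\delta_i]\le C$, so

$$[h]\le C\sum_{i\le i^*}\nu_i\le C\nu_{i^*}.$$

Thus $[e][h]\le C$. The value of $\langle e,Bh\rangle$ is at most $C\eta$ in $\|\cdot\|_2$. Its gradient, and its Hessian applied to $v$, are sums of at most four terms $X^\top Bp$, with $X,p$ deterministic and $\|X\|\|p\|\le[e][h]$. By Lemma 3(i), each is at most $C\sqrt m$ in $\|\cdot\|_2$. All the claims now follow from (17). $\square$

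## C.5. Truncation and Scaling

Let $\varrho_0=C'\sqrt T$, with $C'$ a large absolute constant. Let $\chi$ be a smooth cutoff that equals $1$ up to $1$ and $0$ from $2$ on. Define $\Upsilon(0)=0$ and

$$\Upsilon'(\varrho)=\max\{0,\ \min(\varrho,4\varrho_0-\varrho),\ \min(\varrho,1,T+1-\varrho)\}.$$

Put $\phi(x)=\Upsilon(\|x\|)+\chi(\|x\|/\varrho_0)\varphi(x)$. Then $|\phi|\le C''T$ for an absolute constant $C''$.

The radial term has a $1$-Lipschitz gradient. The cutoff has gradient $O(T^{-1/2})$ and Hessian $O(T^{-1})$. By the product rule and Lemma 6, $\nabla\mathbb E\phi$ is $C$-Lipschitz. Moreover, $\nabla\phi$ has variance at most $Cm$ and is mean-square $C\sqrt m$-Lipschitz.

There are three regions.

- If $\|x\|\le\varrho_0$, then $\nabla\mathbb E\phi=x+\nabla\mathbb E\varphi$. By Lemmas 5 and 6, this has norm at least $r/4$ unless $\|\beta(x_T)/\nu_T-\theta\|\le2^{-T}$.
- If $\varrho_0\le\|x\|\le2\varrho_0$, the radial derivative of $\mathbb E\phi$ is at least $\varrho_0-C\sqrt T-CT/\varrho_0\ge1$.
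- If $\|x\|\ge2\varrho_0$, then $\phi$ is radial and nondecreasing. Its slope is at least $1$ while $\|x\|\le T$.

Take $T$ large enough that $2\varrho_0\le T/2$. Set

$$\ell_0=\frac r{8C''T\bar\epsilon},\qquad H_\xi(v)=\frac{\phi(v/\ell_0)}{C''T},\qquad R_0=\frac{T\ell_0}2.$$

The laws are indexed by $\theta$. Part (a) follows by scaling.

For part (b), draw $\theta$ uniformly. Let $v$ be the learner's output and $x=v/\ell_0$. By Lemma 3(ii), with probability at least $0.9$ we have $\|\beta(x_T)/\nu_T-\theta\|>2^{-T}$. On this event, $\|\nabla H(v)\|\ge2\bar\epsilon$ if $\|v\|\le2R_0$.

For $\|v\|\le R_0$ we have $\nabla P(v)=0$. Beyond $R_0$, both $\nabla P(v)$ and $\nabla H(v)$ are nonnegative multiples of $v$. Beyond $2R_0$, $\|\nabla P(v)\|\ge R_0>\bar\epsilon$, because $\bar\epsilon\le1/C$. So the inequality in (b) holds on this event. Its probability is at least $0.9$ on average over $\theta$, and hence for some fixed $\theta$. $\square$

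# D. Proof of Theorem 2

## D.1. The Bilevel Instance

Let $0<\rho\le1/2$ and $\ell\in\{\rho,1\}$, and take $H_\xi$ and $P$ from Lemma 2. The UL variable is $x=(\tau,v)$ with $\tau\in\mathbb R$. The LL variable $y$ is scalar. Write $\zeta=\tau+2y$.

Let $\Sigma$ be the smoothed hinge with $\Sigma(0)=0$ and $\Sigma'(t)=\min\{1,t_+\}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-3,3]$ and to $0$ outside $(-6,6)$, with $|\chi'|\le1/2$. Put

$$U(y)=\ell\,\Sigma(|y|/\ell),\qquad \mathcal K(\zeta)=\rho\zeta-\Sigma(-\zeta-5),$$

and define

$$G(w;\xi)=\int_0^yU+\frac12\int_0^\zeta\mathcal K+\rho H_\xi(v)\int_0^y\chi(y'/\ell)\,dy',$$

$$f(w)=\tfrac12y^2+\tfrac12(\zeta-4)^2+P(v).$$

The UL loss is deterministic and coercive. The population LL derivative is

$$\mathcal R(w)\triangleq\partial_yg(w)=U(y)+\mathcal K(\zeta)+\rho\chi(y/\ell)H(v).$$

For fixed $x$ it tends to $\pm\infty$ as $y\to\pm\infty$, so $g(x,\cdot)$ is coercive.

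Start at $v_0=0$, $y_0=6$, and the $\zeta_0\in[-12,0]$ that solves $\mathcal K(\zeta_0)=-U(6)$. This point does not depend on $\theta$. It has $\mathcal R(w_0)=0$ and $f(w_0)-\inf f\le146$.

## D.2. Locating the KKT Points

**Lemma 7.** *Let $\bar\epsilon\le1/50$. Suppose that $|\mathcal R(w)|\le\rho$, $|y-z|\le\rho$, $\lambda\ge0$, and*

$$\|\nabla f(w)+\lambda(\nabla g(x,y)-\nabla g(x,z))\|\le\bar\epsilon.$$

*Then $\lambda\ge\rho^{-2}$, and $\|\nabla P(v)+\mu\nabla H(v)\|\le\bar\epsilon$ for some $\mu\ge1$.*

*Proof.* A bar denotes an average over the segment from $(x,z)$ to $(x,y)$. With $\omega=\lambda(y-z)$, the hypothesis reads $\|\nabla f+\omega\overline{\nabla\mathcal R}\|\le\bar\epsilon$. Test it in the direction of $\tau$, in the direction $(\tau,y)=(-2,1)$, and in the block $v$:

$$|\zeta-4+\omega\overline{\mathcal K'}|\le\bar\epsilon,\qquad |y+\omega\overline Y|\le3\bar\epsilon,\qquad \|\nabla P(v)+\omega\rho\,\overline\chi\,\nabla H(v)\|\le\bar\epsilon. \tag{18}$$

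Here $Y(y)=U'(y)+(\rho/\ell)\chi'(y/\ell)H(v)$. Wherever $\chi'(y/\ell)\ne0$, we have $|U'(y)|=1$. So $Y$ has the sign of $y$, and $|Y|\ge|U'|/2$.

*Step 1.* Since $U\ge0$ and $|H|\le1$, we have $\mathcal K(\zeta)\le2\rho=\mathcal K(2)$. Thus $\zeta\le2$. The first inequality of (18) gives $\omega\overline{\mathcal K'}\ge1$, and in particular $\omega>0$.

*Step 2.* Suppose that $|y|\ge2\rho$, and put $\vartheta=|U'(y)|=\min\{1,|y|/\ell\}\ge2\rho$. On the segment, the LL variable keeps its sign and has modulus at least $|y|/2$. So $\overline Y$ has the sign of $y$, and $|\overline Y|\ge\vartheta/4$.

We also have $\Sigma'(-\zeta-5)\le\vartheta$. This is clear if $\zeta\ge-5$. Otherwise $\mathcal R\ge-\rho$ gives

$$\Sigma(-\zeta-5)\le U(y)+\rho\zeta+2\rho\le\Sigma(|y|/\ell),$$

so $-\zeta-5\le|y|/\ell$.

Since $\zeta$ varies by at most $2\rho$ on the segment, $\overline{\mathcal K'}\le3\rho+\vartheta\le3\vartheta$. By Step 1, $\omega|\overline Y|\ge1/12$. This contradicts the second inequality of (18).

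*Step 3.* Hence $|y|<2\rho$ and $U(y)\le2\rho$. Then $\rho\zeta\ge\mathcal K(\zeta)\ge-4\rho$, so $\zeta\ge-4$. On the whole segment we therefore have $\zeta\ge-5$ and $|y|\le3\ell$. It follows that $\overline{\mathcal K'}=\rho$ and $\overline\chi=1$.

By Step 1, $\mu=\omega\rho\ge1$. The last inequality of (18) is the claim, and $\lambda\rho^2\ge\mu\ge1$. $\square$

## D.3. Training Examples

Choose the parameters as follows, rounding $T$ and $m$ up.

| Class | $\ell$ | $T$ | $m$ | $mT$ |
|---|---|---|---|---|
| $\mathcal P_1$ | $\rho$ | $(\bar\epsilon\rho)^{-2}$ | $\bar\epsilon^{-2}\rho^{-4}$ | $\rho^{-6}\bar\epsilon^{-4}$ |
| $\mathcal P_2$ | $\rho$ | $(\bar\epsilon\rho)^{-1}$ | $(\bar\epsilon\rho)^{-2}$ | $\rho^{-3}\bar\epsilon^{-3}$ |
| $\mathcal P_3$ | $1$ | $\bar\epsilon^{-1}$ | $(\bar\epsilon\rho)^{-2}$ | $\rho^{-2}\bar\epsilon^{-3}$ |

Boundedness and smoothness of $H$ give $\|\nabla H\|\le C\bar\epsilon\sqrt T$. Since $T\le m$, also $\|\nabla H_\xi\|_2\le C\bar\epsilon\sqrt m$. The coefficient of $H_\xi$ in $G$ and its first two derivatives are $O(\rho\ell)$, $O(\rho)$ and $O(\rho/\ell)$. The product rule gives the following bounds, up to absolute constants.

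- The smoothness constant in A1 is $1+\rho\ell\bar\epsilon^2T+\rho\bar\epsilon\sqrt T$.
- The standard deviation in A2 is $1+\rho\ell\bar\epsilon\sqrt m$.
- The constant in A4 is $1+\rho\ell\bar\epsilon^2T\sqrt m+\rho\bar\epsilon\sqrt m$.
- If $\ell=1$, the last expression also bounds both constants in A5. Indeed, $J$ is the gradient of $U(y)+\mathcal K(\zeta)+\rho\chi(y)H_\xi(v)$, and $U'$ and $\mathcal K'$ are $1$-Lipschitz.

In each row, the quantities required by the class are bounded by an absolute constant. So for a small constant $\kappa_0$, the pair $(\kappa_0f,\kappa_0G)$ belongs to $\mathcal P_i$. Its value noise is bounded because $|H_\xi|\le1$.

Now put $\bar\epsilon=\epsilon/\kappa_0$ and $\rho=C\sqrt\delta$, with $C$ large. For $\epsilon,\delta\le c_0$, the size conditions of Lemmas 2 and 7 hold. By (6) and (8), every $(\epsilon,\delta)$-KKT point of the scaled pair satisfies the hypotheses of Lemma 7.

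A training example is a known function of $H_\xi$, and validation examples carry no information about $\theta$. By Lemmas 7 and 2(b), a learner with at most $m(T-2)$ training examples fails on some instance with probability at least $0.9$. The last column of the table gives the three training bounds.

## D.4. Validation Examples

Take $x=v$, $w_0=0$, and

$$G=\tfrac{\kappa_0}2y^2,\qquad F=\kappa_0\big(H_\xi(v)+P(v)+\tfrac12y^2\big).$$

Let $\bar\epsilon=\epsilon/\kappa_0$ and $m=\lceil\bar\epsilon^{-2}\rceil$. Let $T=\lceil\bar\epsilon^{-2}\rceil$ for $\mathcal P_1$, and $T=\lceil\bar\epsilon^{-1}\rceil$ for $\mathcal P_2$ and $\mathcal P_3$. By Lemma 2(a), the instance belongs to the class when $\kappa_0$ is small.

Training examples now carry no information, and the $v$-block of (6) reads $\|\nabla P(v)+\nabla H(v)\|\le\bar\epsilon$. Lemma 2(b) gives the bounds $\Omega(\epsilon^{-4})$ and $\Omega(\epsilon^{-3})$. $\square$
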